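# Exponential lower bounds for the size of multiobjective fractional programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that some tractable Pareto fronts cannot be approximated by any small multiobjective fractional problem with convex numerators, concave denominators and convex constraints. Size is the number of terms in the data, a term being an arbitrary convex function of a limited number of linear forms. The coefficients, the number of variables and the range of the denominators are unrestricted. For large $N$, approximating the convex front of the $N\times N$ correlation matrices within $\frac13N^{-1/25}$ takes more than $2^{N^{1/100}}$ terms, provided each term depends on at most $N^{1/100}$ linear forms. The proof rules out short dual certificates for Dinkelbach's parametrized problems. It also gives an exponential lower bound for monotone linear programs with arbitrary real coefficients that separate cliques from colourable graphs. This answers a question of Oliveira and Pudlák and of Hrubeš.

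## 1 Introduction

Quotients of convex and concave functions form one of the few classes of non-convex objectives to which convex duality applies. For a single ratio this goes back to Charnes and Cooper ([6]), Dinkelbach ([7]) and Schaible ([23]). Boţ, Chares and Wanka ([2]) treated several ratios by combining Dinkelbach's parametrization with Fenchel-Lagrange duality. In their approach the duality gap splits into non-negative parts attached to the numerators, the denominators and the constraints.

It is natural to ask how far this theory reaches. Auxiliary variables can shorten a formulation drastically, and ratios produce non-convex fronts whose points can still be tested by convex programming. Could every Pareto front with an efficient membership test be described, at least approximately, by a small fractional problem?

Without ratios, such questions belong to the theory of extended formulations, begun by Yannakakis ([26]) and carried over to general cones by Gouveia, Parrilo and Thomas ([12]). Exponential lower bounds for linear formulations were proved by Fiorini et al. ([8]) and Rothvoss ([22]). Braun et al. ([3]), Chan et al. ([5]) and Kothari, Meka and Raghavendra ([14]) obtained bounds for approximate formulations, and Braun, Pokutta and Roy ([4]) considered a single fractional objective. The bounds for approximate formulations need a margin between the sets to be separated, and they give no information when it is too small. They do not carry over to several ratios, because the map $\xi\mapsto K\xi/(1+K\xi)$ with large $K$ turns any positive margin into one close to $1$.

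For linear ratios and fronts with $0/1$ values, our question is in fact equivalent to the lower bound problem for monotone linear programs (Theorem 2.1). This model was studied by Oliveira and Pudlák ([17]) and Hrubeš ([13]); see also Göös, Jain and Watson ([10]). It simulates both monotone circuits and real monotone span programs. Exponential bounds are known for each of these two special cases ([1], [20], [18]), by different methods. An explicit function requiring monotone linear programs of superpolynomial size was asked for in [17] and [13], and we know of no earlier answer.

In this paper we prove lower bounds that need no margin. They apply to fractional problems with $\binom N2$ objectives whose data are sums of convex terms, each depending on at most $N^{1/100}$ linear forms. This covers linear, convex quadratic, second-order cone and exponential constraints, as well as matrix inequalities with small blocks. For large $N$, such a problem needs more than $2^{N^{1/100}}$ terms to approximate

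- a certain $0/1$ front, decidable in polynomial time, within any $\varepsilon<\frac12$;
- the convex front of the correlation matrices within $\frac13N^{-1/25}$.

The same bound holds for the number of rows of a monotone linear program separating cliques from colourable graphs, for a suitable number of colours. We have not tried to optimize the constants.

The proof uses three known ideas. The first is a change of density in the manner of Lewis ([15]) and Forster ([9]). The second is the decomposition of a non-negative function into pieces that look uniform on randomly selected coordinates ([5], [11], [14]). The third is a Hilbert space version of Razborov's rank method ([21]), as applied by Pitassi and Robere ([18]). What is new is their combination. The dimension count removes certain pieces exactly, however large they are, and the change of density lets us estimate each remaining piece relative to its own mass.

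The material is arranged as follows.

In Section 2 we introduce the primal problem and its size, and relate the linear case to monotone linear programs.

In Section 3 we derive a dual identity which certifies that a vector of objective values is unattainable.

Section 4 contains the central result, which shows that a small family of function spaces cannot supply all the required identities.

In Section 5 we deduce the lower bounds, and in Section 6 we apply them to correlation matrices.

## 2 The primal problem and its size

### 2.1 The primal problem

We write $\leqq$ for the componentwise order, $\mathbf 1$ for the vector of ones and $[n]$ for $\{1,\dots,n\}$. Consider

$$(P)\qquad \text{v-}\min_{x\in\mathcal A}\ \Phi(x)=\Big[\frac{f_1(x)}{h_1(x)},\dots,\frac{f_m(x)}{h_m(x)}\Big]^T,\qquad \mathcal A=\{x\in\mathbb R^n: g_j(x)\le 0,\ j\in J\}.$$

Here $J$ is finite, the functions $f_i,-h_i,g_j:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are convex, and $h_i>0$ on $\mathcal A$. We call $(P)$ *linear* if all these functions are affine.

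**Definition 2.1** (Upper image)**.** The *upper image* of $(P)$ is
$$\mathcal U=\{\mu\in\mathbb R^m:\ \Phi(x)\leqq\mu\text{ for some }x\in\mathcal A\}.$$
Given a set $\mathcal S=\mathcal S+\mathbb R^m_+$, we say that $(P)$ *approximates $\mathcal S$ within* $\varepsilon\ge0$ if
$$\mathcal S+\varepsilon\mathbf 1\subseteq\mathcal U\subseteq\mathcal S-\varepsilon\mathbf 1.$$

The minimal elements of $\mathcal U$ form the Pareto front of $(P)$.

**Definition 2.2** (Size and width)**.** A *term of width $b$* is a function $x\mapsto\varphi(Bx)$, where $B\in\mathbb R^{b\times n}$ and $\varphi:\mathbb R^b\to\mathbb R\cup\{+\infty\}$ is convex. The problem $(P)$ has *size $r$ and width $b$* if each of $f_i,-h_i,g_j$ is written as a non-empty sum of such terms, with $r$ terms in total.

Nothing is assumed about $n$, the matrices $B$ or the cost of evaluating $\varphi$. Linear equations can be eliminated and need not be counted. A linear problem has size $2m+|J|$ and width $1$. Convex quadratic functions and sums of exponentials split into terms of width $1$. Second-order cone constraints split into terms of width $2$ by means of the perspective of the square. A linear matrix inequality of order $p$ is one term of width $p(p+1)/2$.

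### 2.2 Linear ratios and monotone linear programs

**Definition 2.3.** A *monotone linear program* is a system $Ax\leqq a+Bw$ with real data, where $B$ has non-negative entries. It *computes* $F:\{0,1\}^m\to\{0,1\}$ if, for $w\in\{0,1\}^m$, it has a solution $x$ exactly when $F(w)=1$.

To a monotone function $F\not\equiv0$ we attach the set $\mathcal S_F=F^{-1}(1)+\mathbb R^m_+$.

**Theorem 2.1.**

*(a) If a monotone linear program with $r$ rows computes $F$, then for every $\varepsilon>0$ some linear problem $(P)$ with $r+2m$ constraints approximates $\mathcal S_F$ within $\varepsilon$.*

*(b) If a linear problem $(P)$ with $r$ constraints approximates $\mathcal S_F$ within some $\varepsilon<\frac12$, then a monotone linear program with $r+2m$ rows computes $F$.*

*Proof.* (a) Use the constraints $Ax\leqq a+B\xi$, $0\leqq\xi\leqq\mathbf 1$ and the objectives $\Phi_i=K\xi_i/(1+K\xi_i)$ with $K>0$. The feasible vectors $\xi$ form a polytope $T$. If $F(w)=1$, then $w\in T$, so $\mathcal S_F\subseteq\mathcal U$.

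If $F(w)=0$, then no $\xi\in T$ satisfies $\xi\leqq w$. By compactness there is a $\delta>0$ such that $\max\{\xi_i:w_i=0\}\ge\delta$ for all $\xi\in T$ and all $w\in F^{-1}(0)$. Hence for each $\xi\in T$ the indicator vector $w'$ of $\{i:\xi_i\ge\delta\}$ has $F(w')=1$. If $K\delta/(1+K\delta)\ge1-\varepsilon$, the objective vector at $\xi$ is at least $w'-\varepsilon\mathbf 1$.

(b) For each $w\in F^{-1}(1)$ choose $x_w\in\mathcal A$ with $\Phi(x_w)\leqq w+\varepsilon\mathbf 1$. Let $K$ bound all the numbers $h_i(x_w)$. Consider the system
$$x\in\mathcal A,\qquad f_i(x)\le(1+\varepsilon)h_i(x),\qquad f_i(x)-\varepsilon h_i(x)\le Kw_i,\quad i\in[m].$$
If $F(w)=1$, then $x_w$ solves it. Conversely, any solution satisfies $\Phi(x)\leqq w+\varepsilon\mathbf 1$. Then $w'\leqq w+2\varepsilon\mathbf 1$ for some $w'\in F^{-1}(1)$. Since $2\varepsilon<1$, we get $w'\leqq w$ and $F(w)=1$. □

## 3 The gap identity for the parametrized problem

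For $\mu\in\mathbb R^m_+$, Dinkelbach's parametrization replaces the ratios by the convex functions
$$\Phi_i^{(\mu)}=f_i-\mu_ih_i,\qquad i\in[m].$$
We have $\mu\in\mathcal U$ if and only if all of them are non-positive at some point of $\mathcal A$.

In the proof of Theorem 3.2 of [2], the duality gap of the scalarized parametrized problem is written as a sum of Young-Fenchel gaps and a complementarity term. The next result is a counterpart of that decomposition. It is required to hold only at finitely many points, and therefore needs no constraint qualification.

Let $\varphi_t(B_tx)$, $t\in[r]$, be the terms of a problem of width $b$. Let $(x_y)_{y\in Y}$ be a non-empty finite family of points of $\mathcal A$ at which $\Phi$ is finite. All terms are then finite at these points. Let $V_t\subseteq\mathbb R^Y$ be the linear space spanned by the constant $1$, the function $y\mapsto\varphi_t(B_tx_y)$ and the coordinates of $y\mapsto B_tx_y$. Thus $\dim V_t\le b+2$, and $V_t$ does not depend on $\mu$.

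**Theorem 3.1** (Gap identity)**.** *For every $\mu\in\mathbb R^m_+\setminus\mathcal U$ there are $\lambda\in\mathbb R^m_+$, $q\in\mathbb R^J_+$ and non-negative functions $\gamma_t\in V_t$ such that*
$$\sum_{i=1}^m\lambda_i\Phi_i^{(\mu)}(x_y)+\sum_{j\in J}q_jg_j(x_y)=1+\sum_{t=1}^r\gamma_t(y)\qquad\forall y\in Y.\tag{1}$$

*Proof.* As $\lambda$, $q$ and the $\gamma_t$ vary, the functions
$$y\mapsto\sum_t\gamma_t(y)-\sum_i\lambda_i\Phi_i^{(\mu)}(x_y)-\sum_jq_jg_j(x_y)$$
form a polyhedral cone in $\mathbb R^Y$. Suppose that it does not contain the constant $-1$. Then some linear functional $L$ is non-negative on this cone and satisfies $L(1)=1$. Define $\bar x\in\mathbb R^n$ by applying $L$ to each coordinate of $y\mapsto x_y$.

The dual cone of $V_t\cap\mathbb R^Y_+$ is $V_t^\perp+\mathbb R^Y_+$, and $1\in V_t$. Hence $L$ agrees on $V_t$ with the expectation under some probability distribution on $Y$. Jensen's inequality gives
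$$\varphi_t(B_t\bar x)\le L\big(y\mapsto\varphi_t(B_tx_y)\big),\qquad t\in[r].$$
Adding the relevant inequalities and using $\mu\geqq0$, we find
$$g_j(\bar x)\le L\big(y\mapsto g_j(x_y)\big)\le0,\qquad \Phi_i^{(\mu)}(\bar x)\le L\big(y\mapsto\Phi_i^{(\mu)}(x_y)\big)\le0.$$
Therefore $\mu\in\mathcal U$, a contradiction. □

## 4 An obstruction to short gap identities

In this section the expectation $\mathbb E$ and the norms $\|\cdot\|_p$ refer to the uniform probability measure on the finite set in question.

### 4.1 Two lemmas

The first lemma shows that one weight can flatten all functions in many spaces at the same time.

**Lemma 4.1.** *Let $Z_1,\dots,Z_R$ be linear spaces of real functions on a finite set $Y$, with $\sum_j\dim Z_j\le T$ and $T\ge2$. There is a function $\omega:Y\to\mathbb R_+$, vanishing on a set of measure at most $1/T$, such that*
$$\|\omega w\|_\infty\le2T^3\|\omega w\|_1\qquad\forall w\in Z_1\cup\dots\cup Z_R.$$

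*Proof.* Start with $Y'=Y$. As long as some $w\in Z_1\cup\dots\cup Z_R$ has a non-empty support in $Y'$ of measure at most $T^{-2}$, remove this support from $Y'$. Each removal lowers the dimension of some restricted space $Z_j|_{Y'}$. So there are at most $T$ removals, and finally $Y\setminus Y'$ has measure at most $1/T$.

Discard the spaces that vanish on $Y'$. For each remaining $j$, let $\xi_j(y)$ be the vector of values at $y\in Y'$ of a basis of $Z_j|_{Y'}$. For every unit vector $u$, the function $u^T\xi_j$ is non-zero on a set of measure greater than $T^{-2}$. By compactness of the unit spheres, there is a $\delta>0$, independent of $j$ and $u$, such that $|u^T\xi_j|\ge\delta$ on a set of measure greater than $T^{-2}$.

Put $\tau=1/(2T^3)$. For positive definite matrices $X_j$ consider
$$G(X)=\mathbb E\Big[1_{Y'}\ln\Big(1+\sum_j\xi_j^TX_j\xi_j\Big)\Big]-\tau\sum_j\ln\det X_j.$$
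Let $[-\theta',\theta]$ be the smallest interval containing $0$ and the logarithms of all eigenvalues of the $X_j$. Using an eigenvector for the largest eigenvalue, we see that the expectation is at least $T^{-2}\theta-C$, with $C$ independent of $X$. Also $\sum_j\ln\det X_j\le T\theta-\theta'$. Thus
$$G(X)\ge\tfrac12T^{-2}\theta+\tau\theta'-C,$$
and $G$ attains its minimum.

At a minimizer, set $\omega=(1+\sum_j\xi_j^TX_j\xi_j)^{-1/2}$ on $Y'$ and $\omega=0$ elsewhere. Stationarity gives $\mathbb E[\omega^2\xi_j\xi_j^T]=\tau X_j^{-1}$. If $w=u^T\xi_j$ on $Y'$, the Cauchy-Schwarz inequality yields
$$\omega^2w^2\le(u^TX_j^{-1}u)\,\omega^2\xi_j^TX_j\xi_j\le u^TX_j^{-1}u=\tau^{-1}\|\omega w\|_2^2.$$
Since $\|\omega w\|_2^2\le\|\omega w\|_\infty\|\omega w\|_1$, the assertion follows. □

A *character of degree $j$* on a cube $\{-1,1\}^p$ is a product of $j$ distinct coordinates. The characters are orthonormal. We shall use Bonami's inequality ([16], Theorem 9.21): if $v$ is a linear combination of characters of degree at most $j$ and $s\ge2$, then $\|v\|_s\le(s-1)^{j/2}\|v\|_2$.

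**Lemma 4.2.** *Let $Z$ be a linear space of functions on a cube, with $\dim Z\le b$. Suppose that $\|w\|_\infty\le\Lambda\|w\|_1$ for all $w\in Z$, where $\Lambda\ge e$. For $j\ge1$ and $\eta>0$, at most $e^2b^3\eta^{-2}(\ln\Lambda)^j$ characters $\chi$ of degree $j$ satisfy $|\mathbb E[w\chi]|>\eta\|w\|_1$ for some $w\in Z$.*

*Proof.* Let $w\in Z$ with $\|w\|_1=1$, and let $v$ be its orthogonal projection onto the span of the characters of degree $j$. Take $s=1+\ln\Lambda$ and $s'=s/(s-1)$. Then $\|w\|_{s'}\le\Lambda^{1/s}\le e$, and
$$\|v\|_2^2=\mathbb E[wv]\le\|w\|_{s'}\|v\|_s\le e(\ln\Lambda)^{j/2}\|v\|_2.$$
Hence at most $e^2b^2\eta^{-2}(\ln\Lambda)^j$ characters of degree $j$ have $|\mathbb E[w\chi]|>\eta/b$.

By Auerbach's lemma, $(Z,\|\cdot\|_1)$ has a basis of unit vectors whose coordinate functionals have norm one. Each character counted in the statement therefore satisfies $|\mathbb E[w\chi]|>\eta/b$ for one of these at most $b$ basis vectors. □

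### 4.2 Local distributions and cells

Fix integers $d,\ell,M$ with
$$d\ge1,\qquad \ell\ge\max\{32,10d\},\qquad M\ge\ell^{20}.\tag{2}$$

**Definition 4.1.** For each $I\subseteq[\ell]$ with $|I|\le10d$, let $\pi_I$ be a probability distribution on $\{-1,1\}^I$. The family $(\pi_I)$ is *admissible* if

(i) $\pi_I$ is the marginal of $\pi_{I'}$ whenever $I\subseteq I'$;

(ii) for $|I|\le d$, each value $\pi_I(\sigma)$ is either zero or at least $\ell^{-d}$.

Condition (i) is the consistency condition of the Sherali-Adams hierarchy ([24]). Fix an admissible family. For $z\in\{-1,1\}^\ell$ write $z_S=\prod_{i\in S}z_i$. Let $c_S$ be the mean of $z_S$ under $\pi_S$, and put
$$\psi(z)=\sum_{|S|\le10d}c_Sz_S.$$
Then $\|\psi\|_\infty\le2\ell^{10d}\le2M^{d/2}$. If $\varphi$ depends only on the coordinates in $I$ and $|I|\le10d$, then
$$\mathbb E[\psi\varphi]=\mathbb E_{\pi_I}[\varphi],\tag{3}$$
as one checks on characters.

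Now let $Y=\{-1,1\}^{[\ell]\times[M]}$. For $S\subseteq[\ell]$ and $\beta\in[M]^S$, put $\chi_\beta(y)=\prod_{i\in S}y_{i,\beta_i}$. A *selector* is an element $a\in[M]^\ell$. It defines
$$y[a]=(y_{i,a_i})_{i\in[\ell]},\qquad\psi_a(y)=\psi(y[a]).$$

**Definition 4.2.** A *cell* is a set
$$\rho=\{y\in Y:\ y_{i,\beta_i}=\sigma_i\text{ for all }i\in I\},$$
where $|I|\le d$, $\beta\in[M]^I$ and $\sigma\in\{-1,1\}^I$. We write $\rho=(I,\beta,\sigma)$. The cell is *null* if $\pi_I(\sigma)=0$. It *lies along* the selector $a$ if $\beta=a|_I$.

Given linear spaces $V_1,\dots,V_r\subseteq\mathbb R^Y$, let $\mathcal N_a$ be the linear span of all functions $v1_\rho$, where $v\in V_1\cup\dots\cup V_r$ and $\rho$ is a null cell along $a$.

**Theorem 4.1.** *Assume (2), and let $(\pi_I)$ be admissible. Suppose that $1\in V_1$, that $r\le M^{d/2}$ and that $\dim V_t\le M^{1/24}$ for all $t$. Then there is a selector $a$ such that*
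$$1+\gamma_1+\dots+\gamma_r\notin\mathcal N_a$$
*for all non-negative $\gamma_1\in V_1,\dots,\gamma_r\in V_r$.*

*Proof.* Write $b=M^{1/24}$.

*Step 1: the weight.* There are at most $(3\ell M)^d$ cells. The spaces $\{v1_\rho:v\in V_t\}$, taken over all pairs $(t,\rho)$, therefore have total dimension at most $rb(3\ell M)^d\le M^{2d}$. Lemma 4.1 gives a weight $\omega\ge0$ which vanishes on a set of measure at most $M^{-2d}$ and satisfies
$$\|w\|_\infty\le\Lambda\|w\|_1\qquad\forall w\in Z_{t,\rho}:=\{\omega v1_\rho:v\in V_t\},\qquad \Lambda=2M^{6d}.\tag{4}$$
Every cell has measure at least $2^{-d}$, so $\omega$ does not vanish identically on any cell.

*Step 2: partitions along a random selector.* Let $\rho=(I,\beta,\sigma)$ be a cell and let $\emptyset\ne S\subseteq[\ell]\setminus I$. Call $\beta'\in[M]^S$ *heavy* for $(t,\rho)$ if
$$|\mathbb E[w\chi_{\beta'}]|>\ell^{-2|S|}\|w\|_1\quad\text{for some }w\in Z_{t,\rho}.$$
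We have $\ln\Lambda\le\ell\ln M$. By Lemma 4.2, the number of heavy $\beta'$ with $|S|=j$ is at most $H^j$, where $H=8b^3\ell^5\ln M$. Since $M\ge2^{100}$,
$$4H\le32M^{3/8}\ln M\le M^{1/2}.$$

For a selector $a$ and $t\in[r]$, we subdivide $Y$, starting from the cell with $I=\emptyset$. Suppose that a current cell $\rho=(I,a|_I,\sigma)$ admits a set $S$ for which $a|_S$ is heavy for $(t,\rho)$, and choose one such set. If $|I|+|S|\le d$, replace $\rho$ by its $2^{|S|}$ subcells along $a$ with index set $I\cup S$. Otherwise declare failure. If no failure occurs, we end with a partition $\mathcal P_t(a)$ of $Y$ into cells along $a$, and no restriction of $a$ is heavy for any of them.

A failure produces a sequence $\beta_1,\sigma_1,\dots,\beta_{p-1},\sigma_{p-1},\beta_p$ with disjoint non-empty index sets of total size $j>d$. Each $\beta_i$ is heavy for $t$ and the cell determined by its predecessors, and $a$ extends every $\beta_i$.

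For fixed $t$ and $j$, count these sequences without reference to $a$. There are at most $2^j$ choices for the sizes of the index sets, at most $2^j$ for the signs, and at most $H^j$ for the successive heavy elements. A uniformly random selector extends a given sequence with probability $M^{-j}$. So the probability of a failure for some $t$ is at most
$$r\sum_{j>d}(4H/M)^j\le2M^{d/2}M^{-(d+1)/2}<\tfrac12.\tag{5}$$

*Step 3: the cells that are not null.* Suppose that no failure occurs for $a$. Let $\rho=(I,a|_I,\sigma)\in\mathcal P_t(a)$ be non-null, and let $w\in Z_{t,\rho}$ be non-negative. We claim that
$$\mathbb E[\psi_aw]\ge\tfrac12\ell^{-d}\,\mathbb E w.\tag{6}$$

On $\rho$ we have $\psi_a=\sum_{S\subseteq[\ell]\setminus I}c'_S\,\chi_{a|_S}$, where
$$c'_S=\sum_{T\subseteq I,\ |T|+|S|\le10d}c_{T\cup S}\,\sigma_T.$$
Let $1_\sigma=2^{-|I|}\sum_{T\subseteq I}\sigma_Tz_T$ be the indicator of $\{z:z|_I=\sigma\}$. For $|S|\le9d$ we get $c'_S=2^{|I|}\mathbb E_{\pi_{I\cup S}}[1_\sigma z_S]$. Hence
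$$c'_\emptyset=2^{|I|}\pi_I(\sigma)\ge2^{|I|}\ell^{-d},\qquad |c'_S|\le c'_\emptyset\quad\text{for }|S|\le9d.$$
For every $S$ we also have $|c'_S|\le2^{|I|}\le\ell^dc'_\emptyset$.

There are at most $\ell^j$ sets $S$ of size $j\ge1$, and none of the corresponding $a|_S$ is heavy. Therefore
$$\mathbb E[\psi_aw]\ge c'_\emptyset\,\mathbb Ew\,\Big(1-\sum_{j\ge1}\ell^{-j}-\ell^d\sum_{j>9d}\ell^{-j}\Big)\ge\tfrac12c'_\emptyset\,\mathbb Ew,$$
which proves (6).

*Step 4: the null cells.* Let $W$ be the span of all functions $\omega v\chi_\beta$ with $v\in V_1\cup\dots\cup V_r$, $\beta\in[M]^S$ and $|S|<\ell-9d$. This space does not depend on a selector. We claim that
$$\chi_a\psi_a\omega u\in W\qquad\text{for every selector }a\text{ and every }u\in\mathcal N_a.\tag{7}$$

Let $\rho=(I,a|_I,\sigma)$ be null. By (3), $\mathbb E[\psi1_\sigma z_S]=0$ for all $S\subseteq[\ell]$ with $|S|\le9d$. Multiplication by $z_{[\ell]}$ replaces each index set by its complement. Thus $z_{[\ell]}\psi1_\sigma$ is a combination of characters of degree less than $\ell-9d$. Substituting $z=y[a]$ and multiplying by $\omega v$ gives (7).

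Using $rb\le M^d$ and $\ell/M\le M^{-19/20}$, we obtain
$$\dim W\le rb\sum_{j>9d}\ell^jM^{\ell-j}\le2M^{\ell+d}(\ell/M)^{9d+1}\le\tfrac12M^{\ell-15d/2}.$$
Let $\Pi$ be the orthogonal projection onto $W$. The $M^\ell$ functions $\chi_a$ are orthonormal, so Bessel's inequality gives $\sum_a\|\Pi\chi_a\|_2^2\le\dim W$. At least half of the selectors therefore satisfy
$$\|\Pi\chi_a\|_2\le M^{-15d/4}.\tag{8}$$

*Step 5: conclusion.* By (5), we can fix a selector $a$ which satisfies (8) and for which no failure occurs. Suppose that $1+\sum_t\gamma_t\in\mathcal N_a$ with non-negative $\gamma_t\in V_t$. Absorb the constant into $\gamma_1$, so that $\gamma_1>0$ everywhere and $\sum_t\gamma_t\in\mathcal N_a$. Define
$$u=\sum_{t=1}^r\ \sum_{\substack{\rho\in\mathcal P_t(a)\\ \rho\text{ not null}}}\gamma_t1_\rho,\qquad w=\omega u.$$
The function $u$ differs from $\sum_t\gamma_t$ only by contributions of null cells along $a$. Hence $u\in\mathcal N_a$.

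The initial cell is not null. By consistency, every subdivision of a non-null cell contains a non-null cell. So $\mathcal P_1(a)$ contains a non-null cell, and Step 1 gives $\mathbb Ew>0$.

All summands of $w$ are non-negative. Summing (6) and (4) over them, we get
$$\mathbb E[\psi_aw]\ge\tfrac12M^{-d/20}\,\mathbb Ew,\qquad \|w\|_2^2\le\|w\|_\infty\,\mathbb Ew\le\Lambda(\mathbb Ew)^2.$$
On the other hand, $\chi_a^2=1$, and $\chi_a\psi_aw\in W$ by (7). Thus (8) gives
$$\mathbb E[\psi_aw]=\mathbb E\big[(\Pi\chi_a)\,\chi_a\psi_aw\big]\le M^{-15d/4}\cdot2M^{d/2}\cdot\sqrt2\,M^{3d}\,\mathbb Ew=2\sqrt2\,M^{-d/4}\,\mathbb Ew.$$
The two estimates imply $M^{d/5}\le4\sqrt2$, contrary to (2). □

## 5 The lower bounds

From now on we assume that
$$k\ge200\text{ is a multiple of }10,\qquad N\ge k^{100},\qquad c=k^2+k-1,\qquad m=\binom N2.\tag{9}$$
The $m$ objectives are indexed by the two-element subsets $e$ of $[N]$, called *pairs*. A *colouring* is any map $\kappa:[N]\to[c]$. A pair is *monochromatic* if its two elements have the same colour. By a *clique* we mean a subset $Q\subseteq[N]$ with $c+1$ elements, or the graph on $[N]$ whose edges are the pairs in $Q$.

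We apply Theorem 4.1 to a form of the pigeonhole principle. The passage from selectors to graphs follows the pattern of the reductions of Raz and McKenzie ([19]).

**Lemma 5.1.** *Assume (9). Let $V_1,\dots,V_R$ be linear spaces of real functions on the set of colourings, with $R\le2N^{k/100}$ and $\dim V_t\le2N^{1/100}$. For each pair $e$, let $s_e$ be a function on colourings which is non-positive whenever $e$ is not monochromatic. Then there is a clique $Q$ for which no identity*
$$\sum_{e\subseteq Q}\lambda_es_e=1+\sum_{t=1}^R\gamma_t\tag{10}$$
*holds with numbers $\lambda_e\ge0$ and non-negative functions $\gamma_t\in V_t$.*

*Proof.* Put $d=k/10$, $\ell=k^2-1$ and $M=\lfloor N^{2/5}\rfloor$. Then (2) holds, $M\ge N^{1/3}$, and $k(k+1)M^2\le N$.

Index the $\ell$ variables as $z_{ij}$, with $i\in[k+1]$ and $2\le j\le k$. Add the constants $z_{i1}=1$ and $z_{i,k+1}=-1$. We say that row $i$ *descends at* $j\in[k]$ if $z_{ij}=1$ and $z_{i,j+1}=-1$.

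A set $I$ of at most $k$ variables meets at most $k$ rows. Choose a uniformly random injection $\iota$ from these rows into $[k]$, and set $z_{ij}=1$ exactly when $j\le\iota(i)$. This defines $\pi_I$. The restriction of a uniform injection is again uniform, so the family is consistent. For $|I|\le d$, its positive values are at least $k^{-d}$, so it is admissible.

The event that two given rows descend at the same given position prescribes at most four variables. It has probability zero under the corresponding $\pi_I$.

Identify a subset of $[N]$ with the set of quadruples
$$(i,j,p,p')\in[k+1]\times[k]\times[M]\times[M].$$
For $y\in Y$, extend the notation by $y_{(i,1),p}=1$ and $y_{(i,k+1),p}=-1$. Define a colouring $\kappa_y$ by
$$\kappa_y(i,j,p,p')=\begin{cases}(i,j),&y_{(i,j),p}=-1,\\ (i,j+1),&y_{(i,j),p}=y_{(i,j+1),p'}=1,\\ j,&y_{(i,j),p}=1,\ y_{(i,j+1),p'}=-1.\end{cases}$$
The possible colours are the labels $(i,j)$ with $2\le j\le k$ and the numbers $j\in[k]$. There are $k^2-1+k=c$ of them. All other elements of $[N]$ receive one fixed colour.

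For a selector $a$, put $a_{i1}=a_{i,k+1}=1$ and
$$Q_a=\{(i,j,a_{ij},a_{i,j+1}):\ i\in[k+1],\ j\in[k]\}.$$
This set has $k(k+1)=c+1$ elements.

Let $z=y[a]$. Only two elements of $Q_a$ can receive the colour $(i,j)$. The one in row $i$ and position $j$ requires $z_{ij}=-1$, while the one in row $i$ and position $j-1$ requires $z_{ij}=1$. So a pair in $Q_a$ is monochromatic exactly when its elements have the same position $j$ and both their rows descend at $j$. Consequently, for $e\subseteq Q_a$, the set
$$\{y:\ e\text{ is monochromatic under }\kappa_y\}$$
is empty or is a null cell along $a$.

Regard all functions as functions on $Y$ through $y\mapsto\kappa_y$. Add to the list $V_1,\dots,V_R$ the space of constants and, for each $e$, the span of the positive and negative parts $s_e^+$ and $s_e^-$. The enlarged list has at most
$$3N^{k/100}\le N^{k/60}\le M^{d/2}$$
members, each of dimension at most $2N^{1/100}\le N^{1/72}\le M^{1/24}$. Let $a$ be the selector provided by Theorem 4.1 for this list.

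For $e\subseteq Q_a$, the function $s_e^+$ is zero or is supported in a null cell along $a$. Thus $s_e^+\in\mathcal N_a$. An identity (10) for $Q_a$ would give
$$1+\sum_t\gamma_t+\sum_{e\subseteq Q_a}\lambda_es_e^-=\sum_{e\subseteq Q_a}\lambda_es_e^+\in\mathcal N_a,$$
which contradicts the choice of $a$. □

Fix numbers $0\le\alpha<\alpha'$. For a graph $G$ on $[N]$, let $\mu^G\in\mathbb R^m$ have the entry $\alpha$ on the edges of $G$ and the entry $\alpha'$ on all other pairs.

**Theorem 5.1** (Lower bound for fractional problems)**.** *Assume (9), and let $(P)$ have size $r$ and width at most $N^{1/100}$. Suppose that $\mu^G\in\mathcal U$ for every $c$-colourable graph $G$, and that $\mu^Q\notin\mathcal U$ for every clique $Q$. Then $r>N^{k/100}$.*

*Proof.* Suppose that $r\le N^{k/100}$. For a colouring $\kappa$, let $G_\kappa$ be the graph of all pairs that are not monochromatic. Choose $x_\kappa\in\mathcal A$ with $\Phi(x_\kappa)\leqq\mu^{G_\kappa}$, and put
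$$s_e(\kappa)=f_e(x_\kappa)-\alpha h_e(x_\kappa),\qquad v_e(\kappa)=\alpha'h_e(x_\kappa)-f_e(x_\kappa).$$
Then $v_e\ge0$, and $s_e$ has the sign property required in Lemma 5.1.

Apply Theorem 3.1 to the family $(x_\kappa)$. For every clique $Q$, the identity (1) with $\mu=\mu^Q$ reads
$$\sum_{e\subseteq Q}\lambda_es_e(\kappa)=1+\sum_{t=1}^r\gamma_t(\kappa)+\sum_{e\not\subseteq Q}\lambda_ev_e(\kappa)+\sum_{j\in J}q_j\big(-g_j(x_\kappa)\big).$$
The summands after the constant are non-negative. They belong to a list of spaces that does not depend on $Q$. This list consists of $r$ spaces of dimension at most $N^{1/100}+2$ and $m+|J|\le r$ spaces of dimension at most one. This contradicts Lemma 5.1. □

**Theorem 5.2** (Lower bound for monotone linear programs)**.** *Assume (9).*

*(a) Let the monotone linear program $Ax\leqq a+Bw$ be solvable when $w$ is the edge incidence vector of a clique, and unsolvable when $w$ is that of a $c$-colourable graph. Then it has more than $N^{k/100}$ rows.*

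*(b) Let $C(Q,\kappa)$ be the number of pairs in the clique $Q$ that are monochromatic under $\kappa$. For every $\varepsilon\in(0,1]$, the matrix with entries $C(Q,\kappa)-\varepsilon$ has non-negative rank greater than $N^{k/100}$.*

*Proof.* (a) Let $w^\kappa$ be the edge incidence vector of $G_\kappa$. Farkas' lemma gives $p^\kappa\geqq0$ with
$$A^Tp^\kappa=0,\qquad (a+Bw^\kappa)^Tp^\kappa=-1.$$
Put $v_e(\kappa)=(B^Tp^\kappa)_e\ge0$ and $s_e(\kappa)=v_e(\kappa)(1-w_e^\kappa)$.

For a clique $Q$, let $\zeta^Q\geqq0$ be the slack vector of a solution of the system. Computing its scalar product with $p^\kappa$, we obtain
$$\sum_{e\subseteq Q}s_e(\kappa)=1+\sum_j\zeta_j^Qp_j^\kappa+\sum_{e\not\subseteq Q}v_e(\kappa)w_e^\kappa.$$
If the system has $r$ rows, this is an identity (10) with $r+m$ fixed spaces of dimension at most one. Since $m\le N^{k/100}$, Lemma 5.1 gives $r>N^{k/100}$.

(b) Let $s_e$ be the indicator that $e$ is monochromatic. A non-negative factorization of rank $R$, divided by $\varepsilon$, gives (10) for every $Q$ with $R$ fixed spaces of dimension at most one. Lemma 5.1 applies again. □

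For $N\ge200^{100}$, let $k$ be the largest multiple of $10$ with $k^{100}\le N$. Then
$$N^{k/100}\ge200^k\ge2^{k+10}\ge2^{N^{1/100}}.\tag{11}$$

**Corollary 5.1.** *There is a family of monotone functions $F_N$ of $\binom N2$ variables, computable in polynomial time, with the following property. For $N\ge200^{100}$, every problem $(P)$ of width at most $N^{1/100}$ that approximates $\mathcal S_{F_N}$ within some $\varepsilon<\frac12$ has size greater than $2^{N^{1/100}}$.*

*Proof.* Tardos ([25]) constructed a graph parameter that is computable in polynomial time, does not decrease when edges are added, and lies between the clique number and the chromatic number. Choose $k$ as in (11). Let $F_N(w)=1$ if this parameter is at most $c$ for the graph with edge set $\{e:w_e=0\}$. Then $F_N$ is monotone.

Take $\alpha=\varepsilon$ and $\alpha'=1+\varepsilon$. If $G$ is $c$-colourable, then $\mu^G\in\mathcal S_{F_N}+\varepsilon\mathbf 1$. If $Q$ is a clique, then $\mu^Q+\varepsilon\mathbf 1\notin\mathcal S_{F_N}$, because $2\varepsilon<1$. The assertion follows from Theorem 5.1 and (11). □

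## 6 An example

The obstruction is already present for a convex front. Consider the semidefinite vector problem
$$\text{v-}\min\ \big\{(1+X_{ij})_{i<j}\ :\ X\in\mathbb R^{N\times N}\text{ symmetric positive semidefinite},\ X_{ii}=1\big\},$$
which minimizes all correlations simultaneously. Denote its upper image by $\mathcal E_N$.

**Theorem 6.1.** *Assume (9). If a problem $(P)$ of width at most $N^{1/100}$ approximates $\mathcal E_N$ within $\varepsilon\le1/(3k^4)$, then its size exceeds $N^{k/100}$. In particular, for problems of width at most $N^{1/100}$:*

*(a) no family of polynomial size approximates $\mathcal E_N$ within errors tending to zero;*

*(b) for $N\ge200^{100}$, approximation within $\frac13N^{-1/25}$ requires size greater than $2^{N^{1/100}}$.*

*Proof.* Take $\alpha=1-\frac1{c-1}+\varepsilon$ and $\alpha'=2+\varepsilon$.

Let $G$ be $c$-colourable. Assign to the colours the $c$ unit vectors of a regular simplex, whose mutual scalar products equal $-1/(c-1)$. The Gram matrix of the vectors assigned to the vertices shows that $\mu^G-\varepsilon\mathbf 1\in\mathcal E_N$. Hence $\mu^G\in\mathcal U$.

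Suppose that $\mu^Q\in\mathcal U$ for a clique $Q$. Then some correlation matrix satisfies $X_{ij}\le2\varepsilon-\frac1{c-1}$ for all distinct $i,j\in Q$. Therefore
$$0\le\sum_{i,j\in Q}X_{ij}\le(c+1)\Big(1+2c\varepsilon-\frac c{c-1}\Big).$$
This gives $2\varepsilon\ge\frac1{c(c-1)}>\frac2{3k^4}$, contrary to the assumption. Theorem 5.1 now yields the bound.

For (a), apply this bound with an arbitrarily large fixed $k$ and let $N$ tend to infinity. For (b), choose $k$ as in (11) and note that $\frac13N^{-1/25}\le1/(3k^4)$. □

Some restriction on the width is necessary here. The set $\mathcal E_N$ has an exact formulation of size $2m+1$ and width $m$, in which the indicator function of the correlation matrices is a single term. The theorem shows that this term cannot be replaced by a subexponential number (in $N^{1/100}$) of terms of width at most $N^{1/100}$, even with auxiliary variables, arbitrary concave denominators and the error allowed in (b).
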